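# Bandit Pareto Set Identification: the Value of Knowing the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-budget algorithms for Pareto Set Identification are benchmarked against an oracle that is told the complexity of the instance. We ask what the best such oracle can do. For $K$ arms, $D\ge3$ objectives and a known bound $h\ge K$ on the complexity, we prove that the smallest budget ensuring error probability $\delta\le 1/8$ is
$$\Theta\big(h\,(\log(1/\delta)+\sqrt K\log D)\big),$$
with universal constants. Knowing this one number improves the worst-case error exponent by a factor of order $K$, compared with $\log K$ in best arm identification. The improvement appears only after a warm-up that no algorithm can avoid. The method extends to every unstructured Gaussian identification task: an algorithm that is told only the characteristic time attains a quarter of the exponent of the best static allocation. The quarter cannot be raised above one half.

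## 1 INTRODUCTION

In a multi-objective bandit, an agent samples $K$ arms, each returning a noisy vector of $D$ objectives. Pareto Set Identification (PSI) is the task of finding the arms that no other arm beats on every objective (Auer et al., 2016). In the fixed-budget setting, the agent draws $T$ samples and is judged by the probability that its answer is wrong.

Kone et al. (2024) gave two kinds of algorithms for this setting. Empirical Gap Elimination (EGE) needs no prior information. Its error exponent is at least of order $1/(H\log K)$, where $H$ is a sum of inverse squared gaps. APE-FB is told $H$ and has an exponent of order $1/H$. This mirrors best arm identification (BAI), and suggests that APE-FB is about the best an informed agent can do. We ask whether that is so. *If the agent is told one number, an upper bound $h$ on the complexity of the instance, what error probability can it reach?*

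By complexity we mean the characteristic time $T^\star$, or a gap-based quantity $H^+$ that is equivalent to it for fixed $D$. With three objectives, both can be smaller than $H$ by a factor of order $K$. We propose Separate-and-Score (SAS), a family of algorithms that compares only the instances compatible with $h$. As a result, SAS may reject an arm without finding any arm that dominates it.

We bound the error probability of SAS at every budget (Theorem 1) and prove matching lower bounds for $D\ge3$ (Theorem 2, Corollary 1). The minimax error stays above a constant until $T$ is of order $h\sqrt K\log D$, and then decays like $\exp(-\Theta(T/h))$. A consistent algorithm loses a factor of order $K$ in this exponent (Proposition 1). Finally, we show that knowing $T^\star$ gives the exponent $1/(4T^\star)$ in any unstructured Gaussian identification task (Theorem 3). These results are information-theoretic: we do not know how to run SAS in polynomial time.

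**Related work.** In BAI, UCB-E (Audibert et al., 2010) and UGapEb (Gabillon et al., 2012) use the complexity to save a factor $\log K$, which is otherwise unavoidable (Carpentier and Locatelli, 2016). In fixed confidence, the expected sample complexity $T^\star\log(1/\delta)$ is asymptotically attainable without prior information, for BAI (Garivier and Kaufmann, 2016) and for PSI (Crepon et al., 2024; Kone et al., 2025; Xue et al., 2026).

Fixed budget is different. For Gaussian arms, $1/T^\star$ is the exponent of the best static allocation tuned with all the means. Degenne (2023) shows that the price of not knowing the means can be a factor $K$, and our Proposition 1 embeds his positivity example in PSI. Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones. They require stopping-time bounds that hold with probability $1-\delta$, which asymptotic bounds in expectation do not provide. To our knowledge, no earlier algorithm attains a constant fraction of $1/T^\star$ from the value of $T^\star$ alone, for PSI with $D\ge3$ or for general tasks.

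We borrow three ideas.

- Choosing the allocation from the current estimates through a one-shot game is due to Komiyama et al. (2022). Komiyama et al. (2025) show that in BAI its value is asymptotically attainable up to a factor 2.
- Charging mistakes to the cumulative error of an online estimator follows Foster et al. (2021).
- In query complexity, certificates for different answers must conflict, and the AND-OR tree separates certifying from computing (Buhrman and de Wolf, 2002). These facts inspire Lemma 2 and Theorem 2.

Our contribution is to bound the value of such a game on the instances of complexity at most $h$, and to give a finite-budget analysis that is sharp in $K$ and $D$.

## 2 SETTING

An instance $\nu$ consists of $K\ge2$ distributions on $\mathbb R^D$ with means $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{K\times D}$. All marginals are 1-subgaussian, and the objectives may be dependent. We call $\nu$ *Gaussian* if $\nu_i=\mathcal N(\theta_i,I_D)$ for all $i$. We write $\triangle_K$ for the probability simplex and $x_+=\max(x,0)$.

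Let $\mathrm M(i,j)=\max_d(\theta_i^d-\theta_j^d)$. Arm $j$ *dominates* arm $i$ if $\mathrm M(i,j)<0$. The Pareto set $\mathcal S^\star(\theta)$ consists of the undominated arms, which are called optimal. A possibly randomized algorithm makes at most $T$ adaptive pulls and returns $\widehat S_T$. Its error probability is $e_T(\nu)=\mathbb P_\nu(\widehat S_T\ne\mathcal S^\star(\theta))$.

We use the gaps of Auer et al. (2016) and Kone et al. (2024). For $j\notin\mathcal S^\star$, let $\Delta_j=\max_{i\in\mathcal S^\star}(-\mathrm M(j,i))$ and let $j^\star$ be a maximizer. For $i\in\mathcal S^\star$, let $\Delta_i=\min(\delta_i^+,\delta_i^-)$, where
$$\delta_i^+=\min_{j\in\mathcal S^\star\setminus\{i\}}\min\big(\mathrm M(i,j),\mathrm M(j,i)\big),\qquad \delta_i^-=\min_{j\notin\mathcal S^\star}\big(\mathrm M(j,i)_++\Delta_j\big),$$
and $\min\emptyset=\infty$. The usual complexity is $H=\sum_i\Delta_i^{-2}$. Dropping the gaps $\delta_i^-$ gives
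$$H^+=\sum_{j\notin\mathcal S^\star}\Delta_j^{-2}+\sum_{i\in\mathcal S^\star}(\delta_i^+)^{-2}.$$
With $\mathrm{Alt}(\theta)=\{x\in\mathbb R^{K\times D}:\mathcal S^\star(x)\ne\mathcal S^\star(\theta)\}$, the characteristic time is defined by
$$\frac1{T^\star(\theta)}=\max_{w\in\triangle_K}\ \inf_{x\in\mathrm{Alt}(\theta)}\ \sum_i w_i\frac{\|x_i-\theta_i\|_2^2}{2}.\tag{1}$$
The maximum is attained, by upper semicontinuity.

**Lemma 1.** *For every $\theta$, we have $2H^+/D\le T^\star\le 8H^+$ and $H^+\le H\le KH^+$. If $D\le2$, then $H\le4H^+$. If $D\ge3$, some instances have $KH^+/2\le H<\infty$.*

So it is $H^+$ that tracks the characteristic time. This is compatible with the lower bound of Kone et al. (2024, Theorem 2), which concerns instances where each optimal arm is paired with its own sub-optimal arm.

## 3 ALGORITHMS

### 3.1 Separate-and-Score

SAS is parameterized by a continuous even function $\phi:\mathbb R^D\to[0,\infty)$ and a level $\gamma>0$. For $w\in\triangle_K$, let
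$$d_w(x,y)=\sum_i w_i\,\phi(x_i-y_i).$$
Let $\mathcal C$ be the set of $\lambda\in\mathbb R^{K\times D}$ for which some $v(\lambda)\in\triangle_K$ satisfies
$$d_{v(\lambda)}(\lambda,x)\ge\gamma\qquad\text{for all }x\in\mathrm{Alt}(\lambda).$$

Each member of $\mathcal C$ has its own good allocation, and these allocations can be very different. The next lemma shows that, seen from any estimate $q$, a single allocation works against all answers but one.

**Lemma 2.** *For every $q\in\mathbb R^{K\times D}$ there is $w\in\triangle_K$ such that*
$$d_w(q,\lambda)+d_w(q,\lambda')\ge\gamma/2\quad\text{for all }\lambda,\lambda'\in\mathcal C\text{ with }\mathcal S^\star(\lambda)\ne\mathcal S^\star(\lambda').$$

The valid allocations form a compact convex set whose graph in $q$ is closed. We let $w(q)$ be the one of least Euclidean norm, which is a Borel function of $q$.

> **Algorithm 1: Separate-and-Score (SAS)**
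>
> Start from an estimate $q_1$. For $t=1,\dots,R$:
>
> 1. Set $w_t=w(q_t)$.
> 2. Give each $S\subseteq[K]$ the score $\ell_t(S)=\inf\{d_{w_t}(q_t,\lambda):\lambda\in\mathcal C,\ \mathcal S^\star(\lambda)=S\}$.
> 3. Sample according to $w_t$ and compute $q_{t+1}$.
>
> Return $\widehat S_T\in\arg\min_S\sum_{t\le R}\ell_t(S)$.

By Lemma 2, $\ell_t(S)+\ell_t(S')\ge\gamma/2$ whenever $S\ne S'$. Hence
$$\widehat S_T\ne\mathcal S^\star\quad\Longrightarrow\quad\sum_{t\le R}\ell_t(\mathcal S^\star)\ge R\gamma/4.\tag{2}$$

### 3.2 Particular Instances

Both instances take only $T$ and $h$ as input, and use at most $T$ samples.

- **SAS-EM** (empirical means) uses $\phi(u)=\min(\|u\|_\infty^2,1)$, $\gamma=1/(48h)$ and $R=\lceil T/2\rceil$. It first pulls each arm $n_0=\lfloor T/(2K)\rfloor$ times. In round $t$ it pulls one arm $a_t\sim w_t$. The estimate $q_t$ is the matrix of empirical means before that pull.
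- **SAS-MA** (moving averages) uses $\phi(u)=\|u\|_2^2/2$, $\gamma=1/h$ and $q_1=0$. Let $b=\lceil T^{1/4}\rceil$, $\eta=T^{-1/2}$ and $R=\lfloor T/(b+K)\rfloor$. In round $t$ it draws $n_{t,i}=\lceil b\,w_{t,i}\rceil$ new samples $X_s$ from each arm $i$, and sets $q_{t+1,i}=q_{t,i}+\eta\sum_s(X_s-q_{t,i})$.

**Remark 1.** Suppose many well-separated optimal arms beat arm $j$ on two objectives and nearly tie with it on the third. Finding one that dominates $j$ is expensive. But if $j$ were optimal, all those arms would have small gaps $\delta^+$, contradicting $H^+\le h$. Restricting the scores to $\mathcal C$ lets SAS make this kind of inference.

## 4 THEORETICAL GUARANTEES

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $h\ge K$ and $T\ge2K$. On every instance with $H^+\le h$, SAS-EM satisfies*
$$e_T(\nu)\le2\exp\Big(-c\,\frac Th+C\,K\log^2(2D)\,\frac hT\Big).$$

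Once $T$ exceeds a constant multiple of $h\sqrt K\log(2D)$, the bound is at most $2\exp(-cT/(2h))$. We have not optimized the constants. Table 1 compares the result with the guarantees of Kone et al. (2024). By Lemma 1, the gain over APE-FB can be of order $K$.

| Algorithm | Input | Guaranteed exponent |
|---|---|---|
| EGE-SR, EGE-SH | none | $\Omega(1/(H\log K))$ |
| APE-FB | $h\ge H$ | $\Omega(1/h)$ |
| SAS-EM | $h\ge\max(H^+,K)$ | $\Omega(1/h)$ |
| SAS-MA (Gaussian arms) | $h\ge T^\star$ | $1/(4h)$ |

*Table 1: Lower bounds on $\liminf_T T^{-1}\log(1/e_T)$.*

### 4.1 Lower Bounds

The warm-up in Theorem 1 is necessary, including its dependence on $D$.

**Theorem 2.** *There is a universal constant $c'>0$ with the following property. Let $D\ge3$, $h>0$ and $T\le c'h\sqrt K\log D$. Every algorithm has $e_T(\nu)\ge5/16$ on some Gaussian instance with $h/3\le H^+\le h$.*

The exponent $1/h$ also requires the algorithm to rely on the bound $h$.

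**Proposition 1.** *Let $D\ge3$, $h>0$ and $1\le n<K$. There are Gaussian instances $\nu^0,\dots,\nu^n$, with $H^+(\nu^0)\le2nh$ and $H^+(\nu^z)\le h$ for $z\ge1$, such that for every algorithm*
$$e_T(\nu^0)\le\tfrac12\quad\Longrightarrow\quad\max_{z\ge1}e_T(\nu^z)\ge\tfrac14\exp\Big(-\frac{8T}{nh}\Big).$$

Take $n=K-1$, and call an algorithm consistent if its error vanishes as $T\to\infty$ on every instance with $H^+<\infty$. Every consistent algorithm has exponent at most $8/((K-1)h)$ on some instance with $H^+\le h$. Knowing $h$ is therefore worth a factor of order $K$.

**Corollary 1.** *Let $D\ge3$, $h\ge K$ and $\delta\le1/8$. The smallest budget at which some algorithm has $e_T\le\delta$ on all instances with $H^+\le h$ is, up to universal constants,*
$$h\big(\log(1/\delta)+\sqrt K\log D\big).$$

*Proof.* Theorem 1 gives the upper bound, and Theorem 2 shows that the second term is necessary. Proposition 1, with $n=1$ and $h/2$ in place of $h$, gives $T\ge\frac h{16}\log\frac1{4\delta}\ge\frac h{48}\log\frac1\delta$. ∎

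By Lemma 1, the same holds for Gaussian instances with $T^\star\le h$, with constants depending on $D$.

The condition $D\ge3$ cannot be dropped. Given any $\bar H\ge H$, APE-FB has error at most $2(1+\log T)DK\exp(-(T-K)/(144\bar H))$ (Kone et al., 2024, Appendix D). For $D\le2$ we may take $\bar H=4h$, and no $\sqrt K$ term appears.

### 4.2 Sketch of Proof of Theorem 1

We first surround $\theta$ with a box on which the Pareto set is constant.

**Lemma 3.** *If $H^+<\infty$, there are $\rho_1,\dots,\rho_K\in(0,\infty)$ with $\sum_i\rho_i^{-2}\le2H^+$ such that every $x\in\mathrm{Alt}(\theta)$ has two arms $i\ne j$ with*
$$\|x_i-\theta_i\|_\infty+\|x_j-\theta_j\|_\infty\ge\max(\rho_i,\rho_j).$$

A smaller box lies entirely in $\mathcal C$. The true answer is therefore charged only for the part of the estimation error that sticks out of this box. The next lemma controls that part over the whole run.

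**Lemma 4.** *Let $\bar\xi_n$ be the average of the first $n$ terms of an i.i.d. sequence of centered vectors in $\mathbb R^D$ with 1-subgaussian marginals. For $r>0$ and an integer $n_0\ge1$, let $V=\sum_{n\ge n_0}(\|\bar\xi_n\|_\infty-r)_+^2$. With $L=1+\log(2D)$,*
$$\log\mathbb E\,e^{V/192}\le\frac{64L^2}{n_0r^2}.$$

Summed over the arms, this costs $O(L^2h/n_0)=O(L^2Kh/T)$. By (2), an error requires a total score of order $T/h$. The two quantities balance at $T\approx hL\sqrt K$.

## 5 BEYOND PSI

Lemma 2 uses nothing about Pareto sets. Call any map $\mathcal S^\star$ from $\mathbb R^{K\times D}$ to a finite set of answers a *task*. Define $T^\star$ by (1), and let $S$ range over the answers in Algorithm 1. This covers BAI, top-$m$ selection, thresholding, positivity and constrained PSI. The map must be defined on all of $\mathbb R^{K\times D}$, so structured models such as linear bandits are not covered.

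**Theorem 3.** *(a) For every task, every $h>0$ and every Gaussian instance with $T^\star\le h$, SAS-MA satisfies*
$$\liminf_{T\to\infty}\frac1T\log\frac1{e_T(\nu)}\ge\frac1{4h}.$$
*(b) For every $\kappa>1/2$, there are a task and a value $h$ for which no algorithm achieves the exponent $\kappa/h$ on all Gaussian instances with $T^\star\le h$.*

The loss against the best static allocation can be a factor $K$ without prior information (Degenne, 2023). It drops to at most 4 once $T^\star$ is known.

## 6 CONCLUSION

With three or more objectives, a bound on the complexity changes fixed-budget PSI far more than it changes BAI. It improves the worst-case exponent by a factor of order $K$, after a warm-up of order $h\sqrt K\log D$. Both orders are sharp.

Two questions remain open. The first is whether the allocation and the scores can be approximated in polynomial time for PSI. The second is the best constant in Theorem 3, which lies between $1/4$ and $1/2$.

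## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Crepon, É., Garivier, A., and Koolen, W. M. (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*.
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
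- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gabillon, V., Ghavamzadeh, M., and Lazaric, A. (2012). Best arm identification: a unified approach to fixed budget and fixed confidence. *NeurIPS*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Komiyama, J., Jang, K., and Honda, J. (2025). Rate-optimal design for anytime best arm identification. arXiv:2510.23199.
- Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Kone, C., Jourdan, M., and Kaufmann, E. (2025). Pareto set identification with posterior sampling. *AISTATS*.
- Kone, C., Kaufmann, E., and Richert, L. (2024). Bandit Pareto set identification: the fixed budget setting. *AISTATS*. arXiv:2311.03992.
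- Xue, B., Cheng, J., Wan, Y., and Qiu, S. (2026). When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577.

## A ANALYSIS OF SEPARATE-AND-SCORE

### A.1 Proof of Lemma 2

Call $\lambda,\lambda'\in\mathcal C$ *conflicting* if their answers differ. For such a pair, the point $x=\lambda+\lambda'-q$ belongs to $\mathrm{Alt}(\lambda)$ or to $\mathrm{Alt}(\lambda')$. Since $x-\lambda=\lambda'-q$ and $x-\lambda'=\lambda-q$,
$$d_{v(\lambda)}(q,\lambda')+d_{v(\lambda')}(q,\lambda)\ge\gamma.\tag{3}$$

Let $\pi$ be a finitely supported distribution on conflicting pairs. Let $\mu$ be the law of a uniformly chosen member of a pair drawn from $\pi$. Each answer has $\mu$-mass at most $1/2$. Two *independent* draws from $\mu$ therefore conflict with probability at least $1/2$.

Put $\bar v=\mathbb E_\mu v(\lambda)\in\triangle_K$. The left side of (3) is always nonnegative, and $d_w$ is linear in $w$. Averaging over the two independent draws gives
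$$\frac\gamma2\le2\,\mathbb E_\mu\,d_{\bar v}(q,\lambda)=\mathbb E_\pi\big[d_{\bar v}(q,\lambda)+d_{\bar v}(q,\lambda')\big].$$
By the minimax theorem, any finite family of the required inequalities is satisfied by some $w\in\triangle_K$. Each inequality defines a closed subset of the compact set $\triangle_K$, so some $w$ satisfies all of them. ∎

### A.2 Proof of Theorem 1

**Step 1: a box inside $\mathcal C$.** Take $\rho_i$ from Lemma 3 and set $r_i=\min(\rho_i,1)$. Then $\sum_ir_i^{-2}\le2h+K\le3h$. Every $x\in\mathrm{Alt}(\theta)$ has an arm with $\|x_i-\theta_i\|_\infty\ge r_i/2$. Let
$$\mathcal B=\{\lambda:\|\lambda_i-\theta_i\|_\infty\le r_i/4\text{ for all }i\}.$$
Each $\lambda\in\mathcal B$ has Pareto set $\mathcal S^\star(\theta)$. Moreover, each $x\in\mathrm{Alt}(\lambda)$ has an arm with $\|x_i-\lambda_i\|_\infty\ge r_i/4$. With $v_i\propto r_i^{-2}$ we obtain
$$d_v(\lambda,x)\ge\frac{r_i^{-2}}{3h}\cdot\frac{r_i^2}{16}=\gamma.$$
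Hence $\mathcal B\subseteq\mathcal C$.

**Step 2: the score of the true answer.** Define
$$y_{t,i}=\min\Big(1,\big(\|q_{t,i}-\theta_i\|_\infty-r_i/4\big)_+^2\Big),\qquad\bar y_t=\sum_iw_{t,i}\,y_{t,i}.$$
Taking for $\lambda$ the coordinatewise projection of $q_t$ on $\mathcal B$ gives $\ell_t(\mathcal S^\star)\le\bar y_t$. By (2), an error implies $\sum_t\bar y_t\ge R\gamma/4$.

**Step 3: from allocations to pulls.** We have $e^{-y}\le1-y/2$ on $[0,1]$. Given the past, $e^{-y_{t,a_t}}$ therefore has expectation at most $e^{-\bar y_t/2}$. So $\exp\big(\sum_t(\bar y_t/2-y_{t,a_t})\big)$ has expectation at most 1, and Markov's inequality gives
$$e_T(\nu)\le e^{-R\gamma/16}+\mathbb P\Big(\sum_ty_{t,a_t}\ge R\gamma/16\Big).$$

**Step 4: concentration.** Draw in advance an infinite sequence of samples for each arm, independently across arms. Let $V_i$ be the variable of Lemma 4 for the noise of arm $i$, with $r=r_i/4$. Each pull of arm $i$ in the main loop happens at a different sample count $n\ge n_0$. Hence $\sum_ty_{t,a_t}\le\sum_iV_i$.

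The $V_i$ are independent, so Lemma 4 yields
$$\mathbb P\Big(\sum_iV_i\ge\frac{R\gamma}{16}\Big)\le\exp\Big(-\frac{R\gamma}{3072}+\frac{1024L^2}{n_0}\sum_ir_i^{-2}\Big).$$
Finally, $R\gamma\ge T/(96h)$, $n_0\ge T/(4K)$, $\sum_ir_i^{-2}\le3h$ and $L\le3\log(2D)$. The theorem follows. ∎

### A.3 Proof of Theorem 3(a)

By (1), $\theta\in\mathcal C$. By (2), an error therefore implies $\sum_td_{w_t}(q_t,\theta)\ge R/(4h)$.

Take $T$ large enough that $\eta b\le1/2$. Let $u_{t,i}=q_{t,i}-\theta_i$ and $\alpha=\eta n_{t,i}\le1/2$. Given the past, the vectors $u_{t+1,i}$ are independent across arms, with laws $\mathcal N((1-\alpha)u_{t,i},\eta\alpha I_D)$. A Gaussian integral gives
$$\mathbb E\Big[e^{\|u_{t+1,i}\|_2^2/(2\eta)}\,\Big|\,\text{past}\Big]=(1-\alpha)^{-D/2}\exp\Big(\frac{\|u_{t,i}\|_2^2}{2\eta}-n_{t,i}\frac{\|u_{t,i}\|_2^2}2\Big).$$

We have $(1-\alpha)^{-D/2}\le e^{D\eta n_{t,i}}$, $n_{t,i}\ge b\,w_{t,i}$ and $\sum_{t,i}n_{t,i}\le T$. Multiplying over arms and iterating over rounds gives
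$$\mathbb E\exp\Big(b\sum_td_{w_t}(q_t,\theta)\Big)\le\exp\Big(\frac{\sum_i\|\theta_i\|_2^2}{2\eta}+D\eta T\Big)=e^{O(\sqrt T)}.$$
By Markov's inequality, $e_T(\nu)\le\exp(-bR/(4h)+O(\sqrt T))$. Since $bR/T\to1$, the claim follows. ∎

## B CONCENTRATION RESULTS

**Proof of Lemma 4.** Let $\xi_1,\xi_2,\dots$ be the sequence. Split the positive integers into consecutive blocks $I_0,I_1,\dots$ of lengths $m_k=2^kn_0$. Define
$$Y_k=m_k^{-1/2}\max_{n\in I_k}\Big\|\sum_{s\in I_k,\,s\le n}\xi_s\Big\|_\infty,\qquad Z_k=\big(Y_k-r\sqrt{m_k}/4\big)_+.$$
The $Z_k$ are independent.

If $n\in I_k$ and $n\ge n_0$, then $n\ge m_k/2$ and $\sum_{j\le k}m_j\le4n$. Since $n\|\bar\xi_n\|_\infty\le\sum_{j\le k}\sqrt{m_j}\,Y_j$, we get
$$\big(\|\bar\xi_n\|_\infty-r\big)_+\le\frac1n\sum_{j\le k}\sqrt{m_j}\,Z_j\le\frac2{\sqrt{m_k}}\sum_{j\le k}2^{-(k-j)/2}Z_j.$$
Squaring, summing over $n$ and applying Young's convolution inequality gives
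$$V\le4\sum_k\Big(\sum_{j\le k}2^{-(k-j)/2}Z_j\Big)^2\le\frac4{(1-2^{-1/2})^2}\sum_kZ_k^2\le48\sum_kZ_k^2.$$

Hoeffding's maximal inequality and a union bound give $\mathbb P(Y_k>y)\le2De^{-y^2/2}$. With $x_k=r^2m_k/32$, it follows that $\mathbb P(Z_k>z)\le2De^{-x_k}e^{-z^2/2}$ for $z\ge0$. Hence
$$\mathbb E\,e^{Z_k^2/4}=1+\int_0^\infty\frac z2\,e^{z^2/4}\,\mathbb P(Z_k>z)\,dz\le1+2De^{-x_k}.$$

For every $x>0$ we have $\log(1+2De^{-x})\le L^2/x$. Indeed, if $x\le L$, the left side is at most $L$. If $x>L$, then $2Dxe^{-x}\le2DLe^{-L}=L/e$. Therefore
$$\log\mathbb E\,e^{V/192}\le\sum_{k\ge0}\frac{L^2}{x_k}=\frac{64L^2}{n_0r^2}.\qquad∎$$

## C LOWER BOUNDS

### C.1 A Family of Instances

Let $D\ge3$, $\varepsilon>0$ and $A=\varepsilon\sqrt K$. Take $m,n\ge1$ with $mN\le K$, where $N=n+1$. There are $m$ groups, each made of one *low* arm and $n$ *high* arms. The remaining arms are *spare*. All arms are Gaussian.

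On the first two objectives, the means are:

- $A\,(kN,-(k+1)N)$ for the low arm of group $k\in[m]$;
- $A\,(p,-p)$, for the integers $kN<p<(k+1)N$, for the high arms of group $k$;
- $A\,(p,-p)$, for distinct integers $p\le0$, for the spare arms.

A high arm beats the low arm of its group by at least $A$ on both objectives. In every other pair of arms, each beats the other by at least $A$ on one of the two.

On the other $D'=D-2$ objectives, low and spare arms have mean $0$. A high arm is either a *witness*, with mean $\varepsilon\mathbf 1$, or a *decoy*, with mean $\varepsilon\mathbf 1-2\varepsilon e_d$ for some basis vector $e_d$ of $\mathbb R^{D'}$.

High and spare arms are always optimal. If a group has a witness, its low arm is sub-optimal with gap $\varepsilon$. Otherwise all its $n+1$ arms are optimal with $\delta^+=\varepsilon$. Every other optimal arm has $\delta^+\ge A$. So if $m_1$ groups have a witness and $m_0$ have none,
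$$m_1+(n+1)m_0\ \le\ \varepsilon^2H^+\ \le\ m_1+(n+1)m_0+1.\tag{4}$$

### C.2 Proof of Theorem 2

Set
$$m=n=\lfloor\sqrt{K/2}\rfloor,\qquad\varepsilon^2=\frac{3n}h,\qquad\tau=\Big\lfloor\frac{\log(1+D'/16)}{4\varepsilon^2}\Big\rfloor.$$
By (4), all instances with $m_0\le1$ satisfy $h/3\le H^+\le h$.

We prove the claim for $T\le hn\log(1+D'/16)/768$. This suffices, because $n\ge\sqrt{K/8}$ and $\log(1+D'/16)$ is at least a constant multiple of $\log D$. For such $T$ we have $T\le(\tau+1)n^2/64$.

**Step 1: $\tau$ samples do not reveal a witness.** Let $P$ be the law of $\tau$ samples of a witness. Let $Q$ be their law when the same arm is a decoy with $d$ uniform on $[D']$. The standard second-moment computation gives
$$\chi^2(Q\|P)=\frac{e^{4\tau\varepsilon^2}-1}{D'}\le\frac1{16}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2(Q\|P)}\le1/8$.

**Step 2: a neglected group.** In *world 1*, each group has exactly one witness, at a uniform position. Each decoy has a uniform $d$, and all these choices are independent. Say that an arm becomes *inspected* when it is chosen for the $(\tau+1)$-th time.

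At most $T/(\tau+1)\le n^2/64$ arms are inspected. So there is a group $k$ whose expected number of inspected high arms in world 1 is at most $n/64$. Let $E_1$ be the event that this number is at most $n/8$. By Markov's inequality, $\mathbb P(E_1)\ge7/8$.

**Step 3: coupling.** *World 0* is like world 1, except that all high arms of group $k$ are decoys. Draw world 0, including the sample sequences of the arms and the algorithm's random seed. Independently, draw a uniform high arm $z$ of group $k$.

Obtain world 1 by replacing the mean and the samples of $z$ by those of a witness. By Step 1, this can be done so that the first $\tau$ samples of $z$ are unchanged on an event $E_2$ of probability at least $7/8$.

Let $I$ consist of the first $\lfloor n/8\rfloor$ high arms of group $k$ to be inspected in world 0, or all of them if there are fewer. Since $z$ is independent of world 0, the event $E_3=\{z\notin I\}$ has probability at least $7/8$.

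**Step 4: conclusion.** On $E_1\cap E_2\cap E_3$, the two runs make the same choices up to and including the moment, if any, when $z$ becomes inspected. If that moment occurred, $E_1$ would force $z\in I$, contradicting $E_3$. So the two runs return the same set with probability at least $5/8$.

The two Pareto sets differ on the low arm of group $k$. The average error probabilities in the two worlds therefore sum to at least $5/8$, and some instance has error at least $5/16$. ∎

### C.3 Proof of Proposition 1

Take $m=1$ and $\varepsilon^2=2/h$. In $\nu^0$, all high arms are decoys with $d=1$. In $\nu^z$, the $z$-th high arm becomes a witness. The bounds on $H^+$ follow from (4).

Under $\nu^0$, some high arm $z$ is pulled at most $T/n$ times in expectation. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\nu^0},\mathbb P_{\nu^z})\le\frac{2\varepsilon^2T}n=\frac{4T}{nh}.$$
The event $E=\{\widehat S_T=[K]\}$ has probability at least $1/2$ under $\nu^0$, and is an error under $\nu^z$. The data-processing inequality gives
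$$\frac{4T}{nh}\ge\frac12\log\frac1{\mathbb P_{\nu^z}(E)}-\log2,$$
which rearranges to the claim. ∎

### C.4 Proof of Theorem 3(b)

Let $D=1$ and $K=3n$. Split the arms into three blocks of size $n$, indexed by $\mathbb Z/3\mathbb Z$. The answer is $a$ if block $a$ contains a positive mean and all means in block $a+1$ are negative. At most one $a$ qualifies. If none does, the answer is $\bot$.

Let $\theta^0=(-1,\dots,-1)$. Let $\theta^i$ be the same except that arm $i$ has mean $n^{-1/4}$. The answer for $\theta^i$ is the block of $i$. Any alternative makes arm $i$ nonpositive or makes an arm of the next block nonnegative. Weights proportional to $\sqrt n$ on arm $i$, and to $1$ on each arm of the next block, show that
$$T^\star(\theta^i)\le h:=2(n+\sqrt n).$$

Let $N_i$ be the number of pulls of arm $i$. Let $E_i$ be the event that $N_i\le T/(2n)$ and the output is not the block of $i$. Whatever the output, at least $2n$ arms lie outside the block it names, so the events $E_i$ cover the sample space. Hence $\mathbb P_{\theta^0}(E_i)\ge1/K$ for some $i$.

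Put $\beta=1+n^{-1/4}$ and $\Lambda=d\mathbb P_{\theta^0}/d\mathbb P_{\theta^i}$. For $p>1$, the variable $\Lambda^pe^{-p(p-1)\beta^2N_i/2}$ is the final value of a mean-one martingale under $\theta^i$. Hölder's inequality gives
$$\frac1K\le\mathbb E_{\theta^i}[\Lambda\mathbb 1_{E_i}]\le\mathbb P_{\theta^i}(E_i)^{(p-1)/p}\exp\Big(\frac{(p-1)\beta^2T}{4n}\Big).$$
Thus $e_T(\theta^i)\ge K^{-p/(p-1)}e^{-p\beta^2T/(4n)}$.

The same $i$ occurs for infinitely many $T$. Letting $T\to\infty$ along these values and then $p\downarrow1$, the exponent on $\theta^i$ is at most
$$\frac{\beta^2}{4n}=\frac{(1+n^{-1/4})^2(1+n^{-1/2})}{2h}.$$
This is below $\kappa/h$ for $n$ large. ∎

## D TECHNICAL LEMMAS

Write $g_i=\delta_i^+$ for optimal arms and $g_i=\Delta_i$ otherwise, so that $H^+=\sum_ig_i^{-2}$.

**Proof of Lemma 3.** Let
$$\rho_i=\min\big(g_i,\ \min\{\Delta_j:j\notin\mathcal S^\star,\ j^\star=i\}\big).$$
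These radii are finite because $K\ge2$, and $\sum_i\rho_i^{-2}\le2H^+$. Fix $x\in\mathrm{Alt}(\theta)$ and put $u_i=\|x_i-\theta_i\|_\infty$.

*Case 1: a sub-optimal arm $j$ is optimal in $x$.* Then $j^\star$ does not dominate $j$ in $x$. Hence $u_j+u_{j^\star}\ge\Delta_j\ge\max(\rho_j,\rho_{j^\star})$.

*Case 2: an optimal arm $i$ is dominated by some $j$ in $x$.* Then $u_i+u_j\ge\mathrm M(i,j)$. If $j\in\mathcal S^\star$, this is at least $\max(\delta_i^+,\delta_j^+)$. Otherwise $\theta_j\le\theta_{j^\star}-\Delta_j\mathbf 1$, so $\mathrm M(i,j)\ge\mathrm M(i,j^\star)+\Delta_j$. The right side equals $\Delta_j$ if $j^\star=i$, and is at least $\delta_i^++\Delta_j$ if not. In each case $u_i+u_j\ge\max(\rho_i,\rho_j)$. ∎

**Proof of Lemma 1.**

*Upper bound on $T^\star$.* Assume $H^+<\infty$ and take $w_i\propto\rho_i^{-2}$. By Lemma 3, every alternative has two arms with $u_i/\rho_i+u_j/\rho_j\ge1$, and so $\sum_ku_k^2/\rho_k^2\ge1/2$. The infimum in (1) is then at least $1/(8H^+)$.

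*Lower bound on $T^\star$.* If $g_i<s<\infty$, shifting $\theta_i$ by $s\mathbf 1$ or by $-s\mathbf 1$ changes the Pareto set. So for every $w$, the infimum in (1) is at most $\min_{i:\,g_i<\infty}w_iDg_i^2/2\le D/(2H^+)$.

*General comparison with $H$.* We have $\min_kg_k\le\Delta_i\le g_i$ for every arm. This gives $H^+\le H\le KH^+$.

*The case $D\ge3$.* In Appendix C.1, take one group with $K-1$ witnesses. Every $\Delta_i$ equals $\varepsilon$, so $H=K/\varepsilon^2$. By (4), $H^+\le2/\varepsilon^2$.

*The case $D\le2$.* Assume $H^+<\infty$. If $D=1$, there is a single optimal arm and $H\le2H^+$.

If $D=2$, call an optimal arm $i$ *exceptional* when $\delta_i^-<\delta_i^+/2$. For such an arm, choose $j$ attaining $\delta_i^-$ and $d$ attaining $\mathrm M(j,i)$. Since $\mathrm M(j,i)\ge-\Delta_j$, we have $|\theta_i^d-\theta_j^d|\le\delta_i^-$. Two exceptional arms $i\ne i'$ with the same pair $(j,d)$ would satisfy
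$$|\theta_i^d-\theta_{i'}^d|<\frac{\delta_i^++\delta_{i'}^+}2\le\min\big(\mathrm M(i,i'),\mathrm M(i',i)\big).$$
In two dimensions, the right side is the smaller of the two absolute coordinate differences between $\theta_i$ and $\theta_{i'}$, so this is impossible.

Each sub-optimal $j$ is thus chosen by at most two exceptional arms, and each of them has $\Delta_i\ge\Delta_j$. The other optimal arms have $\Delta_i\ge\delta_i^+/2$. Therefore
$$H\le3\sum_{j\notin\mathcal S^\star}\Delta_j^{-2}+4\sum_{i\in\mathcal S^\star}(\delta_i^+)^{-2}\le4H^+.\qquad∎$$
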